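# Efficient restricted estimation of ordered cumulative incidence functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the cumulative incidence functions (CIFs) of $k$ competing risks are linearly ordered, the usual restricted estimator isotonizes the empirical CIFs separately at each time. We determine how much information the ordering contains, and show that this estimator can exceed the attainable mean squared error by a factor of order $k$. The information bounds are given by effective resistances in an electrical network built from all the contacts between the curves. We construct ordered estimators and confidence limits that attain these bounds under a mild condition on the way the curves separate. The estimators converge weakly, and their limiting error is stochastically no larger than that of the isotonic estimator, for every cause at every time. Under censoring, where isotonization can be arbitrarily worse than no restriction, we attain the corresponding bounds at any given point without asymptotic loss anywhere in the model.

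*AMS subject classifications:* primary 62G05; secondary 62G20, 60F17.

*Keywords and phrases:* competing risks, cumulative incidence functions, effective resistance, efficiency, order restriction, stochastic dominance, weak convergence.

## 1. Introduction

A subject in a competing risks study fails at a time $T>0$ from one of $k\ge2$ causes, indexed by $\delta$. The CIFs are $F_j(t)=P[T\le t,\delta=j]$, $t\in[0,\infty]$. We assume that $F=\sum_jF_j$ is continuous and write $S=1-F$. Let $\mathcal P$ be the set of such laws with

$$(1.1)\qquad F_1\le F_2\le\cdots\le F_k .$$

Let $\hat F_j$ be the empirical CIFs from $n$ observations, and let $Av[\mathbf z;a,b]$ be the average of $z_a,\dots,z_b$. El Barmi et al. [5], for $k=2$, and El Barmi and Mukerjee [7], for general $k$, estimate $F_i(t)$ by the isotonic regression $\hat F_i^*(t)$ of $\hat F_1(t),\dots,\hat F_k(t)$. Let $\mathbf Z$ be the Gaussian limit of $\sqrt n(\hat F_j-F_j)_j$, and let $i_*,\dots,i^*$ be the causes tied with $i$ at $t$. Theorem 3.1 of [7] states that

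$$(1.2)\qquad \sqrt n[\hat F_i^*(t)-F_i(t)]\xrightarrow{d}Z_i^*(t)=\max_{i_*\le a\le i}\ \min_{i\le b\le i^*}Av[\mathbf Z(t);a,b].$$

Extending a result of Kelly [11], they show that $|Z_i^*(t)|$ is stochastically smaller than $|Z_i(t)|$ when there is a tie at $t$. Without a tie at $t$ nothing is gained, whatever the curves do at other times. Weak convergence also fails when curves coincide for a while and then separate [5].

Pointwise isotonization goes back to Hogg [9]. It is the standard method for independent samples [6] and underlies isotonic distributional regression [8]. The constrained likelihood estimator of Park et al. [16] also uses the ordering at one time only. The nonparametric maximum likelihood estimator, whose two-sample limit is due to Præstgaard and Huang [17], uses it at all times, yet the simulations of Rojo and Ma [20] favor the pointwise estimator. This leaves two questions. How much can the ordering help? Can one estimator obtain this help for every curve at every time without doing harm?

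The purpose of this paper is to answer both. Represent each CIF by a wire, and solder neighboring wires at every height at which their curves meet. The bounds for overestimating and underestimating $F_i(t)$ are

$$\sigma_\pm^2=R_\pm-F_i(t)^2,$$

where $R_+$ and $R_-$ are effective resistances in the networks formed by wires $i,\dots,k$ and $1,\dots,i$. Our ordered estimator has the best possible exponent in both tails of its limit law. Its local minimax risk is optimal up to a constant that does not depend on $k$. The associated one-sided confidence limits are exactly optimal.

Several ingredients have precedents. Rieder [18] gave abstract one-sided bounds in terms of projections on a tangent cone. Armstrong and Kolesár [2] and Ketz and McCloskey [12] obtained optimal one-sided intervals in Gaussian models, the latter under finitely many sign restrictions. Our dominance argument follows the inductive approach of Lee [13] and Kelly [11]; see also Hwang and Peddada [10]. Bladt et al. [3] use a related clipping recursion to restore consistency of pooled Kaplan–Meier estimators. Estimated contact sets appear in the tests of Linton et al. [15]. What is new here is the identification of the bounds and their simultaneous attainment by one ordered estimator. Both rest on Lemma 2.2, which shows that one-sided pooling across time never needs a weight of the wrong sign.

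In Section 2 we define the estimators and prove their consistency. Section 3 treats weak convergence. In Section 4 we compare them with the empirical and isotonic estimators. In Section 5 we derive the bounds and show that they are attained. Section 6 covers censoring, Section 7 gives examples, and Section 8 has some concluding remarks.

## 2. Estimators and consistency

For $j<k$ define the gap, the contact times and the contact heights,

$$d_j=F_{j+1}-F_j,\qquad C_j=\{s\in[0,\infty]:d_j(s)=0\},\qquad Y_j=F_j(C_j).$$

Let $\rho_j(s)=\min_{s'\in C_j}|F(s)-F(s')|$. Some results assume that, for some $c,p>0$,

$$(2.1)\qquad d_j(s)\ge c\,\rho_j(s)^p\quad\text{for all }j\text{ and }s.$$

Curves may then coincide on intervals, touch, separate and rejoin. Only infinitely flat separation is excluded.

### 2.1. A recursion

Fix $i$. An *array* is a family $x=(x_{ab})$ with $1\le a\le i\le b\le k$. Set $M_{a,i-1}=\infty$ and $M_{i+1,b}=-\infty$, and define

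$$(2.2)\qquad M_{ab}=\min\{M_{a,b-1},\ \max(M_{a+1,b},\,x_{ab})\},\qquad M^i(x)=M_{1k}(x).$$

Call an array $\beta$ *properly signed* if $\beta_{ai}\le0\le\beta_{ib}$ for all $a,b$.

**Lemma 2.1.**

(a) *$M_{a+1,b}\le M_{ab}\le M_{a,b-1}$. If the first inequality is strict, then $M_{ab}\le x_{ab}$. If the second is strict, then $M_{ab}\ge x_{ab}$.*

(b) *$M_{ab}$ is nondecreasing in $x$, commutes with adding a constant, and is 1-Lipschitz in the maximum norm. If $\beta$ is properly signed, then $|M^i(\beta+x)|\le\max|x_{ab}|$.*

(c) *$\min_bx_{1b}\le M^i(x)\le\max_ax_{ak}$.*

(d) *If $x_{ab}\le x'_{ab}$ whenever $a\le i<b$, then $M^i(x)\le M^{i+1}(x')$.*

(e) *If $x_{ab}=Av[\mathbf z;a,b]$, then $M_{ab}$ is the value at $i$ of the isotonic regression of $z_a,\dots,z_b$.*

*Proof.* Induct on $b-a$. For $a<i<b$ we have $M_{a+1,b}\le M_{a+1,b-1}\le M_{a,b-1}$. Hence $M_{ab}$ is always the point of $[M_{a+1,b},M_{a,b-1}]$ nearest to $x_{ab}$, which is (a). Parts (c), (d) and the first sentence of (b) follow from (2.2) by induction. For properly signed $\beta$,

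$$0=M_{ik}(\beta)\le M_{1k}(\beta)\le M_{1i}(\beta)=0,$$

which completes (b). The max–min and min–max formulas [19] show that isotonic regression has the properties in (a). These properties imply (2.2), giving (e). ∎

### 2.2. Pooling across time

In $L^2([0,\infty)\times\{1,\dots,k\})$, let $e_{j,y}$ be the indicator of $[0,y]\times\{j\}$ and put $\Delta_{j,y}=e_{j+1,y}-e_{j,y}$. Given sets of heights $A=(A_1,\dots,A_{k-1})$, let $\mathcal V_{ab}(A)$ be the closed span of

$$\{\Delta_{j,z}:a\le j<b,\ z\in A_j\}.$$

Let $f^i_{ab}(y;A)$ be the element of least norm in $e_{i,y}+\mathcal V_{ab}(A)$. It is orthogonal to $\mathcal V_{ab}(A)$, so

$$(2.3)\qquad\langle f^i_{ab},f^i_{a'b'}\rangle=\|f^i_{ab}\|^2\quad\text{for }a\le a'\le i\le b'\le b .$$

**Lemma 2.2.** *If the $A_j$ are finite subsets of $(0,\infty)$, then*

$$f^i_{ab}(y;A)=e_{i,y}+\sum_{j=a}^{b-1}\sum_{z\in A_j}\lambda_j(z)\Delta_{j,z},\qquad\sum_{j,z}|\lambda_j(z)|\le k^2 .$$

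*All the $\lambda_j(z)$ are nonnegative if $a=i$, and nonpositive if $b=i$.*

*Proof.* Project $1_{[0,w]}$ onto the span of $\{1_{[0,z]}:z\in A_j\}$. This averages it over the cells cut out by $A_j$ and gives a nonincreasing step function with values in $[0,1]$. The projection is therefore $\sum_zQ_j(w,z)1_{[0,z]}$, where $Q_j\ge0$ and $\sum_zQ_j(w,z)\le1$.

Regard $\lambda_j$ as a signed measure, put $\lambda_{a-1}=\lambda_b=0$, and let $\varepsilon_y$ be the unit mass at $y$. The $j$th component of $f^i_{ab}$ is the mixture of the $1_{[0,w]}$ with respect to $1\{j=i\}\varepsilon_y+\lambda_{j-1}-\lambda_j$. Orthogonality to all $\Delta_{j,z}$, $z\in A_j$, thus reads

$$2\lambda_j=\big(\lambda_{j-1}+\lambda_{j+1}+[1\{j=i\}-1\{j=i-1\}]\,\varepsilon_y\big)Q_j,\qquad a\le j<b.$$

The total variations $m_j$ of the $\lambda_j$ satisfy

$$2m_j-m_{j-1}-m_{j+1}\le1\{j=i\}+1\{j=i-1\}.$$

The inverse of the tridiagonal matrix on the left has entries in $[0,k/4]$, so $\sum m_j\le k^2$.

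If $a=i$, the term with $j=i-1$ is absent. The masses of the negative parts of the $\lambda_j$ then satisfy the same inequalities with right side zero, so they vanish. The case $b=i$ is symmetric. ∎

### 2.3. The estimators

Use the first $n_0=\lceil n/\log n\rceil$ observations as a pilot sample, with empiricals $\check F_j,\check F,\check d_j$. The other $n_1=n-n_0$ observations give empiricals $\hat F_j^\circ,\hat d^\circ_j$ and the empirical process $\mathbb G_n$. Put

$$\omega_n(x)=n^{-1/2}(\log n)^2(x+n^{-1/4})^{1/2}.$$

A pilot failure time $s$ is a *$j$-node* if

$$(2.4)\qquad\check d_j(s)\le\check d_j(s')+\omega_n(|\check F(s)-\check F(s')|)\quad\text{for all }s'.$$

Let $A_j$ be the set of positive values of $\check F_j$ at $j$-nodes. For $z\in A_j$, let $s_j(z)$ be the first $j$-node at which $\check F_j=z$. With the coefficients $\lambda$ of $f^i_{ab}(\check F_i(t);A)$, define

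$$(2.5)\qquad\ell^i_{ab}(t)=\hat F_i^\circ(t)+\sum_{j,z}\lambda_j(z)\,\hat d_j^\circ(s_j(z)).$$

Our estimators are

$$(2.6)\qquad\tilde F_i(t)=M^i(\ell^i(t)),\qquad\bar F_i(t)=\min\Big\{1,\sup_{j\le i,\ s\le t}\tilde F_j(s)\Big\}.$$

The $\bar F_i$ are sub-distribution functions that satisfy (1.1).

Write $I_{j,s}=1\{T\le s,\delta=j\}$, and let $\phi^i_{ab}(t)$ be the combination of these indicators whose sample mean is (2.5). Then

$$(2.7)\qquad\sqrt{n_1}\,[\ell^i_{ab}(t)-F_i(t)]=\beta_{ab}+\mathbb G_n\phi^i_{ab}(t),\qquad\beta_{ab}=\sqrt{n_1}\sum_{j,z}\lambda_j(z)d_j(s_j(z)).$$

By Lemma 2.2 and (1.1), $\beta$ is properly signed, even if the pilot has misplaced every node. Lemma 2.1(b) now gives the following result, in which $\|\cdot\|_\infty$ is the sup norm.

**Theorem 2.1.** *For every $P\in\mathcal P$ and every sample,*

$$\max_i\|\bar F_i-F_i\|_\infty\le\max_i\|\tilde F_i-F_i\|_\infty\le(1+2k^2)\max_j\|\hat F_j^\circ-F_j\|_\infty .$$

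*Hence both estimators are strongly uniformly consistent. Their errors, multiplied by $\sqrt n$, have moments of all orders bounded uniformly over $\mathcal P$.*

The last assertion uses the Dvoretzky–Kiefer–Wolfowitz inequality. We next show that the nodes locate the contacts.

**Lemma 2.3.** *There are pilot events $E_n$, with $\inf_{\mathcal P}P(E_n)\to1$, on which the following hold.*

(a) *$\|\check F_j-F_j\|_\infty\le n^{-1/3}$ for all $j$, and $d_j\le n^{-1/3}$ at all $j$-nodes.*

(b) *For each $s\in C_j$ there is an $s_0$, either zero or a $j$-node, with $|F(s)-F(s_0)|\le2kn^{-1/3}$.*

(c) *Under (2.1) there is a $\gamma>0$ such that, for large $n$, $\rho_j+\sqrt n\,d_j\le n^{-\gamma}$ at all $j$-nodes.*

*Proof.* Apply Bernstein's inequality to pairs of points of a grid of $F$-mesh $1/n$, and use monotonicity between grid points. With probability tending to one uniformly over $\mathcal P$, for all $j,s,s'$,

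$$(2.8)\qquad|(\check F_j-F_j)(s)-(\check F_j-F_j)(s')|\le Cn^{-1/2}\log n\,\big(|F(s)-F(s')|+n^{-1/4}\big)^{1/2}.$$

Let this be $E_n$, and let $n$ be large. Taking $s'=0$ gives the first part of (a). It follows that the increments of $\check d_j-d_j$ are at most

$$\omega_n(|\check F(s)-\check F(s')|)\le2\omega_n(|F(s)-F(s')|).$$

Every $s\in C_j$ therefore satisfies (2.4). So does the last pilot failure time $s_0\le s$, since the pilot empiricals agree at $s$ and $s_0$. If there is no such time, take $s_0=0$. This proves (b).

For a node $s$, take $s'$ in (2.4) to be a nearest contact time. This gives $d_j(s)\le4\omega_n(\rho_j(s))$ and completes (a). Under (2.1) we obtain $c\rho_j(s)^p\le n^{-1/3}$. Substituting this in the preceding bound proves (c). ∎

The map $J:I_{j,s}\mapsto e_{j,F_j(s)}$ extends to a linear isometry on the closed span of the $I_{j,s}$ in $L^2(P)$. Since $\|e_{j,y}-e_{j,y'}\|^2=|y-y'|$, Lemmas 2.2 and 2.3(a) show that on $E_n$, uniformly in $P$ and $t$,

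$$(2.9)\qquad\|J\phi^i_{ab}(t)-f^i_{ab}(\check F_i(t);A)\|=O(n^{-1/6}),\qquad P\phi^i_{ab}(t)=F_i(t)+O(n^{-1/3}).$$

## 3. Weak convergence

Write $f^i_{ab}(t)=f^i_{ab}(F_i(t);Y)$, which lies in the range of $J$. Let $\mathbb G$ be the $P$-Brownian bridge, and define

$$G^i_{ab}(t)=\mathbb G\big(J^{-1}f^i_{ab}(t)\big),\qquad W_i(t)=M^i(G^i(t)).$$

Each $J^{-1}\Delta_{j,y}$, $y\in Y_j$, has mean zero. Hence

$$(3.1)\qquad Cov(G^i_{ab}(t),G^i_{a'b'}(t))=\langle f^i_{ab}(t),f^i_{a'b'}(t)\rangle-F_i(t)^2 .$$

**Theorem 3.1.** *Assume (1.1) and (2.1). Then $\sqrt n\,\|\bar F_i-\tilde F_i\|_\infty\to0$ in probability for all $i$, and*

$$\sqrt n(\bar F_1-F_1,\dots,\bar F_k-F_k)\xrightarrow{w}(W_1,\dots,W_k)$$

*in the sup norm on $[0,\infty]$. The limit has continuous paths.*

*Proof.* Condition on any sequence of pilot samples in $E_n$. By Lemma 2.3, $A_j\cup\{0\}\to Y_j$ in Hausdorff distance.

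Put $f_n=f^i_{ab}(y;A)$ and $f=f^i_{ab}(y;Y)$. Move each $z\in A_j$ to a nearest point of $Y_j$. By the bound in Lemma 2.2, this changes $f_n$ by $o(1)$, and it gives an element $f_n'$ of $e_{i,y}+\mathcal V_{ab}(Y)$. Conversely, every finite combination in this affine space is a limit of elements of $e_{i,y}+\mathcal V_{ab}(A)$, so $\limsup\|f_n\|\le\|f\|$. Therefore

$$\|f_n'-f\|^2=\|f'_n\|^2-\|f\|^2\to0.$$

The convergence is uniform in $y\in[0,1]$, because projections are contractions and $\|e_{i,y}-e_{i,y'}\|^2=|y-y'|$. With (2.9), this gives

$$\sup_t\|J\phi^i_{ab}(t)-f^i_{ab}(t)\|\to0.$$

All the $\phi^i_{ab}(t)$ lie in $1+2k^2$ times the symmetric convex hull of the $I_{j,s}$. This is a Donsker class [22, Theorem 2.10.3]. The paths of $\mathbb G$ are uniformly continuous on it and extend to its $L^2(P)$-closure. Thus the processes $\mathbb G_n\phi^i_{ab}$ converge jointly to the $G^i_{ab}$, each of which is a continuous function of $F_i(t)$. By Lemma 2.3(c), $\beta\to0$ uniformly in $t$. Equation (2.7) and Lemma 2.1(b) show that $\sqrt n(\tilde F_i-F_i)_i\xrightarrow{w}(W_i)_i$.

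It remains to compare $\bar F$ with $\tilde F$. If $t\in C_i$ and $a\le i<b$, then $f^i_{ab}(t)=f^{i+1}_{ab}(t)$. By Lemma 2.1(d), $W_i\le W_{i+1}$ on $C_i$.

Pass to an almost surely convergent representation. Suppose that, along a subsequence,

$$\sqrt n[\tilde F_j(s_n)-\tilde F_i(t_n)]\ge\epsilon>0,\qquad j\le i,\quad s_n\le t_n.$$

Then $F_i(t_n)-F_j(s_n)\to0$. At a limit point $(s,t)$ we have $W_j(s)\ge W_i(t)+\epsilon$ and $F_j(s)=F_j(t)=\cdots=F_i(t)$. These equalities imply $W_j(s)=W_j(t)\le W_i(t)$, a contradiction. The truncation at 1 is negligible by the same argument, since $F_i(t)=1$ forces all $Y_j=\{0\}$ and $W_i(t)=0$. ∎

In contrast with Theorem 3.2 of [7], the curves need not be either identical or separated throughout.

## 4. Stochastic dominance results

Write $X\preceq X'$ if $P[|X|\le u]\ge P[|X'|\le u]$ for all $u>0$. Let $\Phi$ be the standard normal distribution function. Call a centered Gaussian array $G$, with variances $v_{ab}$, *nested* if

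$$(4.1)\qquad Cov(G_{ab},G_{a'b'})=v_{ab}\quad\text{for }a\le a'\le i\le b'\le b.$$

By (2.3) and (3.1), $G^i(t)$ is nested.

**Lemma 4.1.** *Let $G$ be nested.*

(a) *If $\beta$ is properly signed, then $M^i(\beta+G)\preceq G_{ii}$.*

(b) *$M^i(G)\preceq M_{ab}(G)$ for all $a\le i\le b$.*

(c) *For $u>0$,*

$$P[M^i(G)>u]\le2\Phi(-u/\sqrt{v_{ik}}),\qquad P[M^i(G)<-u]\le2\Phi(-u/\sqrt{v_{1i}}).$$

*Moreover, $E[M^i(G)]^2\le v_{ik}+v_{1i}-v_{1k}$.*

*Proof.* Evaluate the recursion at $\beta+G$. Suppose that $b>i$ and $\beta_{ab}\ge0$. Put

$$D=M_{ab}-G_{ab},\qquad D'=M_{a,b-1}-G_{ab}.$$

Both are functions of the differences $G_{a'b'}-G_{ab}$ with $a\le a'\le i\le b'\le b$. By (4.1), they are independent of $G_{ab}$. By Lemma 2.1(a), either $D=D'$ or $\beta_{ab}\le D<D'$, so $|D|\le|D'|$. Since $P[|G_{ab}+x|\le u]$ is nonincreasing in $|x|$, it follows that $M_{ab}\preceq M_{a,b-1}$.

Symmetrically, $M_{ab}\preceq M_{a+1,b}$ if $a<i$ and $\beta_{ab}\le0$. For properly signed $\beta$, one of these two steps is available at every $(a,b)\ne(i,i)$. This proves (a). For $\beta=0$ every step is available, which proves (b).

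By (4.1), $G_{1k},\dots,G_{ik}$ are distributed as a Brownian motion at the times $v_{1k}\le\cdots\le v_{ik}$. The tail bounds follow from Lemma 2.1(c) and the reflection principle. Finally, $M^i(G)-G_{1k}$ is independent of $G_{1k}$. By the same argument, its positive and negative parts have second moments at most $v_{ik}-v_{1k}$ and $v_{1i}-v_{1k}$. ∎

Our first comparison is with the empiricals. It does not require (2.1), and it covers curves that come arbitrarily close without meeting.

**Theorem 4.1.** *For every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf\Big\{P[|\tilde F_i(t)-F_i(t)|\le u]-P[|\hat F_i(t)-F_i(t)|\le u]\Big\}\ge0,$$

*where the infimum is over all $P\in\mathcal P$, $u>0$, $i$ and $t$ with $\eta\le F_i(t)\le1-\eta$. The same inequality holds for $\bar F_i$ along any sequence in $\mathcal P$ that is contiguous to a law satisfying (2.1).*

*Proof.* Take any sequence of laws and times, and condition on any sequence of pilot samples in $E_n$. By (2.3) and (2.9), the array $G_n=(\mathbb G_n\phi^i_{ab})$ satisfies (4.1) up to $o(1)$. Pass to a subsequence along which its covariances converge. By Lindeberg's theorem, $G_n$ converges in law to a nested $G$, and we may couple them so that $G_n\to G$ almost surely.

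The arrays $\beta_n$ in (2.7) need not converge. They are, however, properly signed, and

$$|M^i(\beta_n+G_n)-M^i(\beta_n+G)|\le\max|G_{n,ab}-G_{ab}|\to0.$$

By Lemma 4.1(a), for every $\epsilon>0$ and uniformly in $u$,

$$P[\sqrt n|\tilde F_i(t)-F_i(t)|\le u]\ge P[|G_{ii}|\le u-\epsilon]-o(1).$$

The variable $G_{ii}$ has a bounded density and is the limit in law of $\sqrt n[\hat F_i(t)-F_i(t)]$. This proves the first claim. Under contiguity, $\sqrt n\|\bar F_i-\tilde F_i\|_\infty\to0$ in probability by Theorem 3.1, which gives the second. ∎

Our second comparison is with the isotonic estimator.

**Theorem 4.2.** *Assume (1.1) and (2.1). For every $i$ and $t$,*

$$P[|W_i(t)|\le u]\ge P[|Z_i^*(t)|\le u]\quad\text{for all }u>0.$$

*The inequality is strict for all $u$ if $0<F_i(t)<1$, cause $i$ is not tied at $t$, and $F_i$ meets a neighboring CIF at a positive height at some time, earlier or later.*

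*Proof.* Let $\theta=F_i(t)$ and $i_*\le a\le i\le b\le i^*$. The average of $e_{a,\theta},\dots,e_{b,\theta}$ lies in $e_{i,\theta}+\mathcal V_{ab}(Y)$ and is orthogonal to $\mathcal V_{ab}(Y)$. It therefore equals $f^i_{ab}(t)$, and

$$G^i_{ab}(t)=Av[\mathbf Z(t);a,b].$$

By Lemma 2.1(e) and (1.2), $M_{i_*i^*}(G^i(t))=Z_i^*(t)$. Now apply Lemma 4.1(b).

For strictness, suppose that $0<z\in Y_i$; the other neighbor is handled symmetrically. Then $\langle e_{i,\theta},\Delta_{i,z}\rangle\ne0$, so $v_{i,i+1}<v_{ii}$. By the symmetry of $G$, the absolute value of $M_{i,i+1}=\min(G_{ii},G_{i,i+1})$ is distributed as an equal mixture of $|G_{ii}|$ and $|G_{i,i+1}|$. It is thus strictly stochastically smaller than $|G_{ii}|=|Z_i^*(t)|$. Apply Lemma 4.1(b) again. ∎

## 5. Information bounds, MSE, confidence limits

Fix $P\in\mathcal P$, $i$ and $t$, with $\theta=F_i(t)>0$. Put $R_{ab}=\|f^i_{ab}(t)\|^2$. Identifying an element of $L^2$ with the derivatives of functions $H_1,\dots,H_k$, we have

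$$(5.1)\qquad\frac1{R_{ab}}=\min\Big\{\sum_{j=a}^b\int H_j'(y)^2dy:\ H_j(0)=0,\ H_i(\theta)=1,\ H_j=H_{j+1}\text{ on }Y_j\ (a\le j<b)\Big\}.$$

The unique minimizer is proportional to $H_j(y)=\langle f^i_{ab}(t),e_{j,y}\rangle$.

Equation (5.1) is Dirichlet's principle [4]. Take wires $a,\dots,b$ of unit resistance per unit length, ground them at 0, and solder wire $j$ to wire $j+1$ at the heights in $Y_j$. Then $R_{ab}$ is the effective resistance between the point $\theta$ on wire $i$ and the ground. Define

$$(5.2)\qquad\sigma_+^2=R_{ik}-\theta^2,\qquad\sigma_-^2=R_{1i}-\theta^2,\qquad\sigma_0^2=R_{1k}-\theta^2 .$$

We assume that $\sigma_\pm>0$.

A *local alternative* is a sequence $dP_n=(1+n^{-1/2}g)\,dP$, with $g$ bounded, that lies in $\mathcal P$ for large $n$. Its *size* is $(Pg^2)^{1/2}$, and $\theta_n$ denotes the value of $F_i(t)$ under $P_n$. For an estimator $\hat\theta_n$, let

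$$\mathcal R(\hat\theta)=\sup\ \limsup_n\ nE_{P_n}(\hat\theta_n-\theta_n)^2,$$

the supremum being over local alternatives of size at most one. Put $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha\le1/2$.

**Theorem 5.1.** *The following hold at every $P\in\mathcal P$ with $\sigma_\pm>0$.*

(a) *If $\liminf P_n[U_n\ge\theta_n]\ge1-\alpha$ for every local alternative, then*

$$\limsup P[\sqrt n(U_n-\theta)\le x]\le\Phi(x/\sigma_+-z_\alpha),\qquad x>0.$$

*The analogous bound for lower confidence limits holds with $\sigma_-$.*

(b) *If, for some $K$, $\liminf P_n[\sqrt n|\hat\theta_n-\theta_n|\le K]\ge1/2$ for every local alternative, then*

$$\liminf P[\pm\sqrt n(\hat\theta_n-\theta)>u]\ge\Phi(-(u+K)/\sigma_\pm),\qquad u>0.$$

(c) *Every estimator has $\mathcal R(\hat\theta)\ge(\sigma_++\sigma_-)^2/64$.*

The proof needs alternatives that satisfy (1.1) exactly.

**Lemma 5.1.** *Let $H_j(0)=0$, $H_j'\in L^2[0,1]$, and $H_j\le H_{j+1}$ on $Y_j$. There are Lipschitz functions $\tilde H_j$, vanishing at 0 and with $\tilde H_j'$ arbitrarily close to $H_j'$ in $L^2$, such that the functions $F_j+\epsilon\tilde H_j(F_j)$ are ordered for all small $\epsilon>0$.*

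*Proof.* First replace $H_j$ by $\operatorname{sgn}(H_j)(|H_j|-\eta)_+$. This preserves the inequalities, and the derivatives converge in $L^2$ as $\eta\to0$. The new functions vanish on some interval $[0,y_0]$ with $y_0>0$.

Given a small $\eta'>0$, truncate their derivatives at a level so high that the functions change by less than $\eta'y_0/2$. Then add $j\eta'y$ to the $j$th function. The result satisfies $\tilde H_j(y)=j\eta'y$ on $[0,y_0]$ and $\tilde H_j<\tilde H_{j+1}$ on $Y_j\setminus\{0\}$.

The required order is clear at times when $F_{j+1}\le y_0$. On the compact set $\{F_{j+1}\ge y_0\}$, the continuous function $\tilde H_{j+1}(F_{j+1})-\tilde H_j(F_j)$ is positive wherever $d_j=0$. Hence the order holds there for small $\epsilon$. ∎

*Proof of Theorem 5.1.* Put $H_j(y)=\langle f^i_{ik}(t),e_{j,y}\rangle$. These functions vanish for $j<i$. They are nonnegative for $j\ge i$, because taking absolute values preserves both the constraints and the objective in (5.1). Hence $H_j\le H_{j+1}$ on $Y_j$ for every $j$, and Lemma 5.1 applies.

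Let $h=\tilde H_\delta'(F_\delta(T))$ and $g=h-Ph$. The law $(1+\epsilon g)\,dP$ has CIFs

$$(1-\epsilon Ph)F_j+\epsilon\tilde H_j(F_j),$$

which are ordered for small $\epsilon>0$. As $\tilde H\to H$, we have $Ph\to\theta$, $Ph^2\to R_{ik}$ and $\tilde H_i(\theta)\to R_{ik}$. Thus both $Pg^2$ and the derivative of $F_i(t)$ along this path tend to $\sigma_+^2$.

Rescaling $g$ gives, for every $r>0$, local alternatives of size $r$ for which $\sqrt n(\theta_n-\theta)$ is a constant arbitrarily close to $r\sigma_+$. Starting from $-f^i_{1i}(t)$ gives shifts arbitrarily close to $-r\sigma_-$.

Such alternatives are locally asymptotically normal. A test of $P_n$ against $P$ with asymptotic level $\alpha$ therefore has asymptotic power at most $\Phi(r-z_\alpha)$ [21, Chapters 7 and 15]. For (a), take $r>x/\sigma_+$, use the rejection region $\{\sqrt n(U_n-\theta)\le x\}$, and let $r\downarrow x/\sigma_+$. Part (b) is (a) with $\alpha=1/2$ and the limits $\hat\theta_n\pm K/\sqrt n$.

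For (c), take $r=1$. The two error probabilities of any test have asymptotic sum at least $2\Phi(-1/2)$. Consequently

$$\mathcal R(\hat\theta)\ge\tfrac14\Phi(-1/2)\max(\sigma_+,\sigma_-)^2\ge(\sigma_++\sigma_-)^2/64. \qquad ∎$$

We now show that the bounds are attained. Let $\check\sigma_+^2$ be the positive part of $\|f^i_{ik}(\check F_i(t);A)\|^2-\check F_i(t)^2$, and define $\check\sigma_-^2$ similarly from $f^i_{1i}$. Put

$$(5.3)\qquad U_n=\ell^i_{ik}(t)+\frac{z_\alpha\check\sigma_++1/\log n}{\sqrt n},\qquad L_n=\ell^i_{1i}(t)-\frac{z_\alpha\check\sigma_-+1/\log n}{\sqrt n}.$$

**Theorem 5.2.** *The limits $U_n$ and $L_n$ each have asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P$. If $P$ satisfies (2.1), then:*

(a) *$U_n$ and $L_n$ attain the bounds of Theorem 5.1(a) for every $x>0$.*

(b) *$P[\pm W_i(t)>u]\le2\Phi(-u/\sigma_\pm)$, and*

$$\lim_{u\to\infty}u^{-2}\log P[\pm W_i(t)>u]=-\frac1{2\sigma_\pm^2}.$$

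*These are the best exponents allowed by Theorem 5.1(b).*

(c) *$E[W_i(t)]^2\le\sigma_+^2+\sigma_-^2-\sigma_0^2$, and $\mathcal R(\bar F_i(t))\le4(\sigma_++\sigma_-)^2$.*

*Proof.* Condition on the pilot, in $E_n$. In (2.7) we have $\beta_{ik}\ge0$. By (2.9), $\check\sigma_+^2$ differs from the variance of $\phi^i_{ik}(t)$ by $O(n^{-1/6})$. Along subsequences where this variance is at most $(\log n)^{-4}$, Chebyshev's inequality shows that the coverage of $U_n$ tends to one. Along the others, Lindeberg's theorem gives coverage at least $1-\alpha-o(1)$.

Under (2.1), the proof of Theorem 3.1 shows that $\sqrt n(U_n-\theta)\xrightarrow{d}N(z_\alpha\sigma_+,\sigma_+^2)$. The treatment of $L_n$ is symmetric. This proves (a).

The upper bounds in (b) and the first bound in (c) are Lemma 4.1(c). By Theorem 2.1, $\bar F_i(t)$ satisfies the hypothesis of Theorem 5.1(b), which supplies the matching lower bounds in (b).

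Finally, take a local alternative of size at most one, and put $c_{ab}=Cov(G^i_{ab}(t),\mathbb Gg)$. By Le Cam's third lemma,

$$\sqrt n[\bar F_i(t)-\theta_n]\xrightarrow{d}M^i(G^i(t)+c)-c_{ii}.$$

Since $P_n$ is ordered, $P[g(I_{j+1,s}-I_{j,s})]\ge0$ for $s\in C_j$. The signs in Lemma 2.2, applied to finite subsets increasing to a dense subset of each $Y_j$, then give $c_{1i}\le c_{ii}\le c_{ik}$. By the Cauchy–Schwarz inequality, $|c_{ak}|\le\sigma_+$ and $|c_{1b}|\le\sigma_-$.

By Lemma 2.1(c), the limit therefore lies between

$$\min_bG^i_{1b}(t)-(\sigma_++\sigma_-)\quad\text{and}\quad\max_aG^i_{ak}(t)+(\sigma_++\sigma_-).$$

By the reflection principle, its root mean square is at most $(\sigma_+^2+\sigma_-^2)^{1/2}+\sigma_++\sigma_-\le2(\sigma_++\sigma_-)$. Theorem 2.1 gives convergence of the second moments. ∎

## 6. Censored case

Let $C\le\tau$ be a censoring time independent of $(T,\delta)$. We observe $L=T\wedge C$ and the cause, which is recorded as 0 under censoring. Put $\pi(u)=P[L\ge u]$. Let $\mathcal P_\eta$ be the set of laws with continuous CIFs, ordered on $[0,\tau]$, and with $\pi(\tau)\ge\eta$. All times, including contact times, are now restricted to $[0,\tau]$. The empiricals are replaced by Aalen–Johansen estimators.

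### 6.1. Linearization

Let $\Lambda_l$ be the cumulative hazard of cause $l$, and let

$$m_l(u)=1\{L\le u,\delta=l\}-\Lambda_l(u\wedge L).$$

Write $\bar m_l$ for its sample mean, $\hat\pi$ for the proportion at risk and $\hat S$ for the Kaplan–Meier estimator. On $\{\hat\pi(\tau)>0\}$, Duhamel's identity [1, Section IV.4] gives

$$\hat F_j(s)-F_j(s)=\sum_l\int_0^s\Big[1\{l=j\}-\frac{F_j(s)-F_j(u)}{S(u)}\Big]\frac{\hat S(u-)}{\hat\pi(u)}\,d\bar m_l(u).$$

The integrand is affine in $F_j(s)$, so Lenglart's inequality bounds the supremum over $s$ by $O_P(n^{-1/2})$. A second application, to the error made in replacing $\hat S(u-)/\hat\pi(u)$ by $S(u)/\pi(u)$, gives the following uniformly over $\mathcal P_\eta$ (compare Lin [14]):

$$(6.1)\qquad\sup_{j,s}|\hat F_j(s)-F_j(s)-\bar\psi_{j,s}|=O_P(1/n),$$

where $\bar\psi_{j,s}$ is the sample mean of

$$\psi_{j,s}=\sum_l\int_0^s\frac{1\{l=j\}S(u)-F_j(s)+F_j(u)}{\pi(u)}\,dm_l(u).$$

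The covariance of $\sum_l\int g_l\,dm_l$ and $\sum_l\int g'_l\,dm_l$ is $\sum_l\int g_lg'_l\,\pi\,d\Lambda_l$. The $\psi_{j,s}$ are uniformly bounded, and

$$\|\psi_{j,s}-\psi_{j,s'}\|^2\le C_\eta|F(s)-F(s')|.$$

Bernstein's inequality, (6.1) and monotonicity therefore give (2.8), and Lemma 2.3 continues to hold.

Substituting pilot estimates in the covariance formula gives a nonnegative definite estimate of the covariances of the $\psi_{j,s}$. The integrands have bounded variation, so integration by parts shows that its uniform error is $O_P(n_0^{-1/2})$. We add to $E_n$ the requirement that this error be at most $n^{-1/3}$. Below, estimated variances refer to this estimate, on the $\sqrt n$ scale.

### 6.2. The estimator and its properties

Fix $i$ and $t$. Let $\mathcal K$ be the closed convex cone in $L^2(P)$ generated by the $\psi_{j+1,s}-\psi_{j,s}$, $s\in C_j$. The bounds are now

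$$(6.2)\qquad\sigma_\pm=\min_{\xi\in\mathcal K}\|\psi_{i,t}\pm\xi\|.$$

The weights of Lemma 2.2 no longer apply, and we proceed in three steps, starting from $V=\hat F_i^\circ(t)$.

1. Consider the combinations $B=\sum\mu_{j,s}\hat d_j^\circ(s)$ over the nodes, with $\mu\ge0$ and $\sum\mu_{j,s}\le\log n$. Choose $B_\pm$ to minimize the estimated variance of $V\pm B$.
2. If $B_\pm$ has estimated variance at least $1/\log n$, let $V_\pm$ be the residual of $V$ after regression on $B_\pm$. Otherwise let $V_\pm=V$.
3. Let $V_0$ be the residual of $V$ after regression on those principal components of $(V_+-V,V_--V)$ whose estimated variance is at least $1/\log n$.

All regressions use the estimated covariances and have no intercept. Define

$$(6.3)\qquad\tilde F_i(t)=\text{the point of }[\min(V,V_+),\ \max(V,V_-)]\text{ nearest to }V_0.$$

Define $U_n$ and $L_n$ as in (5.3), using $V_+$, $V_-$ and their estimated variances.

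**Theorem 6.1.** *With the bounds (6.2) and the estimator (6.3), the following hold.*

(a) *Theorem 5.1 remains true.*

(b) *The inequality of Theorem 4.1 holds uniformly over the laws in $\mathcal P_\eta$ and times with $\|\psi_{i,t}\|^2\ge\eta$. The limits $U_n$ and $L_n$ are asymptotically valid uniformly over $\mathcal P_\eta$.*

(c) *Under (2.1), these limits attain the bounds of Theorem 5.1(a). Every weak limit point $W$ of $\sqrt n[\tilde F_i(t)-\theta]$ satisfies*

$$P[\pm W>u]\le2\Phi(-u/\sigma_\pm),\qquad EW^2\le(\sigma_+^2+\sigma_-^2)/2.$$

*Proof.* (a) Let $g=\psi_{i,t}+\xi$ attain $\sigma_+$. Then $\langle g,\xi'\rangle\ge0$ for all $\xi'\in\mathcal K$, and $\langle g,\psi_{i,t}\rangle=\sigma_+^2$. Write $g=\sum_l\int g_l\,dm_l$ and $Q(u)=\sum_l\int_0^ug_l\,d\Lambda_l$. Integration by parts gives

$$h_j(s):=\langle g,\psi_{j,s}\rangle=\int_0^s(g_j-Q)\,dF_j,\qquad\sum_jh_j=SQ.$$

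Thus $h_j=H_j(F_j)$, where the $H_j$ satisfy the hypotheses of Lemma 5.1.

Keep the censoring law fixed and change the CIFs to $F_j+\epsilon\tilde H_j(F_j)$. This multiplies the density of an observation by $1+\epsilon\tilde g$. Here $\tilde g=\tilde H_j'(F_j(L))$ after a failure from cause $j$, and

$$\tilde g=-\sum_j\tilde H_j(F_j(L))/S(L)$$

after censoring. The function $\tilde g$ is bounded, and the last display for $h_j$ shows that it tends to $g$ in $L^2(P)$ as $\tilde H\to H$. The rest of the proof of Theorem 5.1 is unchanged. For $\sigma_-$, start from $-\psi_{i,t}+\xi$.

(b) Since $B=0$ is a candidate in the first step, the estimated covariance of $V$ and $\pm B_\pm$ is nonpositive. Hence $V_\pm=V\pm c_\pm B_\pm$ with $c_\pm\ge0$.

Formula (6.3) is the recursion (2.2) for the four-entry array

$$x_{22}=V,\qquad x_{23}=V_+,\qquad x_{12}=V_-,\qquad x_{13}=V_0.$$

By (6.1), this array has a decomposition like (2.7) with a properly signed $\beta$. All its coefficients have total absolute value $O(\log^2n)$, so the remainder is negligible and Lindeberg's condition holds.

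Under the estimated covariances, $V_\pm$ is uncorrelated with $V-V_\pm$, and $V_0$ is uncorrelated with $V-V_0$. The covariances of $V_0$ with $V_\pm-V$ are $O((\log n)^{-1/2})$, since only the discarded components contribute. Thus (4.1) holds up to $o(1)$, and the proofs of Theorem 4.1 and of the first assertion of Theorem 5.2 apply.

(c) By Lemma 2.3(c), $\beta\to0$, and the linear term of $\pm(V_\pm-V)$ is within $o(1)$ of $\mathcal K$. By Lemma 2.3(b), each finite combination in $\mathcal K$ is approximated by candidates $B$. The second step increases the variance of $V\pm B_\pm$ by at most $o(1)$. Therefore the variances of $V_\pm$ tend to $\sigma_\pm^2$.

This proves the claim about the confidence limits, and Lemma 4.1(c) gives the tail bounds. Let $G_0,G_+,G_-$ be subsequential limits of the scaled errors of $V_0,V_+,V_-$, and let $v_0$ be the variance of $G_0$. Then $W-G_0$ is independent of $G_0$, and

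$$\min(0,G_--G_0)\le W-G_0\le\max(0,G_+-G_0).$$

Hence $EW^2\le v_0+(\sigma_+^2-v_0)/2+(\sigma_-^2-v_0)/2$. ∎

## 7. Examples

**Delayed separation.** Suppose that there is no censoring, that the cause specific hazards are equal until a time $s_0$, and that they are positive constants, strictly increasing in $j$, afterwards. Put $y=F_1(s_0)>0$. Condition (2.1) holds, and $Y_j=[0,y]$. For $t>s_0$ the series and parallel laws give

$$R_{ab}=\theta-y+\frac{y}{b-a+1}.$$

The isotonic estimator has the unrestricted asymptotic MSE, $\theta-\theta^2$. For the middle cause among $k=2i-1$, Theorem 5.2 gives

$$E[W_i(t)]^2\le\theta-\theta^2-y+y\Big(\frac2i-\frac1k\Big).$$

As $t\downarrow s_0$, the ratio of our asymptotic MSE to that of the isotonic estimator falls below $3/k$. The bounds $\sigma_\pm^2$ tend to $y/i-y^2$, so the isotonic estimator also misses the local minimax risk by a factor of order $k$.

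**A contact in the future.** Suppose that each cause has total probability $1/k$, that the CIFs are strictly ordered whenever $0<F(t)<1$, and that (2.1) holds. Then $Y_j=\{0,1/k\}$, and

$$R_{ab}=\theta-k\theta^2\,\frac{b-a}{b-a+1}.$$

The isotonic estimator gains nothing at any such time. By Theorem 4.2, ours is strictly better at all of them. For $i=1$ we get $\sigma_+^2=\theta(1-k\theta)$, which is the variance bound when $P[\delta=1]$ is known.

**Isotonization under censoring.** Let $k=2$, $t=\tau=3$ and $\theta<1/2$. Cause 2 has mass $\theta$ spread uniformly on $[0,1]$, and cause 1 has mass $\theta$ spread uniformly on $[2,3]$. Let $C=3$ with probability $\kappa$, and otherwise let $C$ be uniform on $(1,2)$. The curves are ordered and meet at $t$. Conditioning on the numbers at risk shows that

$$Var\,Z_2(t)=\theta(1-\theta),\qquad Var[Z_1(t)+Z_2(t)]\ge\frac{\theta(1-2\theta)}{(1-\theta)\kappa}.$$

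Since $Z_2^*=\max\{Z_2,(Z_1+Z_2)/2\}$, symmetry gives

$$E[Z_2^*(t)]^2=\tfrac12Var\,Z_2(t)+\tfrac18Var[Z_1(t)+Z_2(t)].$$

This tends to infinity as $\kappa\to0$. The same happens if further causes with larger CIFs are added.

Thus the dominance asserted in Section 7.3 of [7] can fail. The exchangeability used there holds when the tied curves agree on $[0,t]$, but it need not hold when they merely agree at $t$. By Theorem 6.1, the estimator (6.3) has asymptotic MSE at most $\theta(1-\theta)$ for every $\kappa$.

## 8. Conclusion

We have determined the information that a linear ordering carries about a CIF, and have shown that it depends on the contacts between the curves at all times. Without censoring, one family of ordered estimators attains the bounds for all causes and times. It converges weakly even where curves separate, and it improves stochastically on pointwise isotonization. With censoring, the corresponding bounds can be attained at any given point with no asymptotic loss relative to the Aalen–Johansen estimator.

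The results are asymptotic with $k$ fixed, and the tuning sequences were chosen for ease of proof. Efficiency and the comparison with the isotonic estimator are established at each law satisfying (2.1), not uniformly. Uniform dominance over the empiricals is proved for $\tilde F$; for $\bar F$ it is proved along contiguous alternatives. The $\bar F_j$ need not sum exactly to the empirical distribution function. Under censoring, the estimates (6.3) for different causes need not be ordered, and we do not know whether ordering, dominance and efficiency can all be achieved together in that case.
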